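# Existence and Design of Target Output Controllers with Reduced Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$ target outputs of a linear system belong to a closed subsystem of some minimum order $d$. Existing target output controllers feed back $d-r$ further functionals to assign its poles. This paper asks how many are actually needed. Suppose that the subsystem is controllable and has $m\ge2$ independent inputs, and let $\delta$ be $d$ minus the rank of the $m$-step observability matrix of the target outputs. For every such system, almost every choice of $\lfloor\delta/m\rfloor+1$ further functionals of the subsystem state allows all $d$ poles to be assigned exactly by real static gains. There is one exception: if $\delta<m$ and the transfer matrix factors through a rational function of degree at least two, then two functionals suffice and may be necessary. At least $\lceil\delta/m\rceil$ functionals are necessary for some system with any prescribed observability indices, and for every system whose indices are all at least $m$. For a single target output, the minimum is thus exactly $\lfloor d/m\rfloor$ whenever $m$ does not divide $d$. A randomized design from noise-free, sufficiently exciting input, state and target data is also given.

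## I. Introduction

In a large network, the control objective often concerns only a few linear functionals of the state, called target outputs [1]. Restricting attention to them is most useful when the controller also needs few measurements.

Fernando and Darouach [2] introduced target output controllers, which regulate these outputs by assigning the poles of a subsystem that contains them. If the $r$ target outputs have no closed dynamics of their own, further functionals are appended until the dynamics close. Zhang, Xu, Darouach and Fernando [3] proved that the least order of a closed subsystem is the rank $d$ of the observability matrix of the target outputs, and obtained the $d-r$ appended functionals from data. Recently, Fernando [4] characterized when a controllable closed subsystem exists.

In these designs the appended functionals serve two purposes: they close the dynamics, and they are fed back. Only the second requires measuring them. This suggests the question studied here. *How many functionals, chosen once, must be fed back in addition to the target outputs to assign all poles of the minimum-order subsystem?*

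The theory of static output feedback gives partial answers. Let $m$ be the number of independent inputs of the subsystem. Kimura's theorem [5] applies to every controllable and observable system, and gives almost arbitrary poles with $\max\{d-r-m+1,0\}$ further functionals. It is the best bound known to us that holds for every system. Wang's theorem [6]–[8] gives arbitrary poles when $p$ outputs satisfy $mp>d$, but only for generic systems. It comes with a sufficient rank test [7], which a given system may fail. At $mp=d$, pole assignment and even stabilization can fail on open sets of systems [10]–[12]. In our problem the plant and the target outputs are prescribed, so genericity cannot be assumed. The generic count can in fact be far too small (Remark 2).

This paper makes three contributions. First, for every controllable target subsystem with $m\ge2$, we show that almost every augmentation with $\lfloor\delta/m\rfloor+1$ rows permits exact real pole assignment, where $\delta$ is defined in (2). One explicit class needs up to two rows instead of one. In particular, $d-r$ can be replaced by $\max\{2,\lfloor(d-r+1)/m\rfloor\}$. Second, we prove the lower bound $\lceil\delta/m\rceil$ in the worst case for every list of observability indices, and for every system whose indices are all at least $m$. Neither the added row nor the exception can be removed in general. Third, we give a design procedure that uses the same data as the augmented design in [3].

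Section II formulates the problem. Section III proves the upper bound, and Section IV examines its sharpness. Section V gives the data-driven design, Section VI contains examples, and Section VII concludes.

**Notations.** The rank, row space and spectrum of $M$ are $\operatorname{rk}M$, $\mathcal R(M)$ and $\operatorname{eig}(M)$. If $M$ has full row rank, $M^-$ is a right inverse. The $e_i$ are unit row vectors, $\mathcal P_k$ is the space of real polynomials of degree at most $k$, and $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$. "Almost every" means outside the zero set of a nonzero polynomial. Recall that a finite intersection of nonempty Zariski open subsets of $\mathbb C^k$ contains almost every real point.

## II. Preliminaries

Consider the real system
$$x(t+1)=Ax(t)+Bu(t),\qquad z(t)=Fx(t),\tag{1}$$
where $x(t)\in\mathbb R^n$ and $F$ has full row rank $r\ge1$. Let $O_k(A,F)$ have block rows $F,FA,\dots,FA^{k-1}$, and put
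$$d=\operatorname{rk}O_n(A,F),\qquad m=\operatorname{rk}\big(O_n(A,F)B\big),\qquad \delta=d-\operatorname{rk}O_m(A,F).\tag{2}$$
The observability indices $\nu_1,\dots,\nu_r$ satisfy $\operatorname{rk}O_k(A,F)=\sum_i\min\{\nu_i,k\}$. Hence
$$d-r=\sum_i(\nu_i-1),\qquad \delta=\sum_i\max\{\nu_i-m,0\}.$$

**Lemma 1** ([3, Theorem 5]). *The least number of rows of a matrix $R$ for which $C=\binom FR$ satisfies $\mathcal R(CA)\subseteq\mathcal R(C)$ is $d-r$.*

Let the rows of $S$ be a basis of $\mathcal R(O_n(A,F))$. Write $SA=\bar AS$, $SB=\bar B$ and $F=\bar FS$. Then $\xi=Sx$ obeys the *target subsystem*
$$\xi(t+1)=\bar A\xi(t)+\bar Bu(t),\qquad z(t)=\bar F\xi(t),\tag{3}$$
which is observable and has order $d$. We consider augmentations $R=\bar RS$. These are exactly the ones that do not enlarge the subsystem.

**Definition 1** (Assigning Augmentation). The matrix $R=\bar RS$ is *assigning* if, for every monic real polynomial $\chi$ of degree $d$, some real control law $u=K\binom FRx$ gives (3) the characteristic polynomial $\chi$. The least number of rows of an assigning $R$, possibly zero, is denoted by $q^\star$.

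As in [2], [3], the matrix $R$ is fixed before the poles are chosen, and $z(t)$ can then be driven to zero at any rate.

**Assumption 1.** The pair $(\bar A,\bar B)$ is controllable, and $m\ge2$.

Controllability of $(\bar A,\bar B)$ is equivalent to the existence of an assigning $R$. It is the intrinsic functional controllability of [4]. With $q$ added rows, $\bar BK$ ranges over a space of dimension $m(r+q)$, so
$$m(r+q^\star)\ge d.\tag{4}$$
In particular, $q^\star=d-r$ when $m=1$, which is why that case is excluded.

**Definition 2** (Composite Transfer Matrix). A rational matrix $G$ is *composite* if $G(s)=\tilde G(\phi(s))$ for a complex rational matrix $\tilde G$ and a complex rational function $\phi$ of degree at least two.

Throughout, $G(s)=F(sI-A)^{-1}B$. We use four classical results.

**Lemma 2.**

1. *(Lüroth's theorem.) Every field strictly containing $\mathbb C$ and contained in $\mathbb C(s)$ equals $\mathbb C(\phi)$ for some rational function $\phi$.*
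2. *([13].) If $(A,B,F)$ is controllable and observable, then $A+BKF$ has distinct eigenvalues for some $K$.*
3. *(General position theorem [14, Ch. III, §1].) Let an irreducible, possibly singular, curve of degree $d$ in $\mathbb P^m(\mathbb C)$, $m\ge2$, lie in no hyperplane. A general hyperplane meets it in $d$ distinct points, any $m$ of which are linearly independent.*
4. *(Rosenbrock's theorem [15, Ch. 5], dual form.) Let $(A,F)$ be observable of order $n$, with indices $\nu_1\ge\dots\ge\nu_r$. Let $\psi_1,\dots,\psi_r$ be monic real polynomials of total degree $n$, with $\psi_{i+1}\mid\psi_i$. If $\sum_{i\le k}\deg\psi_i\ge\sum_{i\le k}\nu_i$ for all $k$, then some $A+LF$ has these invariant polynomials, the others being $1$.*

## III. Existence of Reduced Augmentations

In Sections III and IV we work with (3), drop the bars, and keep only $m$ independent columns of the input matrix. This changes neither $q^\star$, nor $\delta$, nor whether $G$ is composite. Thus $(A,B,F)$ is minimal of order $d$, and $B$ has full column rank $m\ge2$.

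### A. A Certificate for Pole Assignment

Call $W\in\mathbb C^{k\times d}$ *zero-free* if
$$\operatorname{rk}(WB)=k,\qquad \operatorname{rk}\begin{pmatrix}sI-A&-B\\W&0\end{pmatrix}=d+k\quad\forall s\in\mathbb C.\tag{5}$$
Let the rows of $B^\perp$ be a basis of the left kernel of $B$. Then (5) says that
$$\begin{pmatrix}B^\perp(\alpha I-\beta A)\\W\end{pmatrix}\ \text{ has full row rank for all }(\alpha:\beta)\in\mathbb P^1(\mathbb C).\tag{6}$$
Zero-freeness is therefore unaffected by state feedback and by invertible row operations on $W$. It is Zariski open in $W$, because projection along $\mathbb P^1$ maps algebraic sets to algebraic sets.

For $C\in\mathbb R^{p\times d}$ and $h=(h_0,\dots,h_{m-1})$ with $h_j\in\mathbb R^{1\times p}$, define
$$w_k=\sum_{j=k}^{m-1}h_jCA^{j-k},\qquad k=0,\dots,m.$$
Then $w_0=hO_m(A,C)$, $w_m=0$ and $h_jC=w_j-w_{j+1}A$. Equivalently, the $w_k$ are determined by the division
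$$\sum_{j=0}^{m-1}s^jh_jC=\Big(\sum_{k=1}^{m-1}s^{k-1}w_k\Big)(sI-A)+w_0.\tag{7}$$
Let $W(C,h)$ have rows $w_1,\dots,w_{m-1}$. We call $h$ a *certificate* for $C$ if
$$\operatorname{rk}O_m(A,C)=d,\qquad hO_m(A,C)=0,\qquad W(C,h)\text{ is zero-free}.\tag{8}$$

The next proof linearizes the closed-loop determinant at a compensator for which it vanishes identically. This method, and the construction of such a compensator from a low-degree relation among the outputs, are due to Wang [6], [7]; see also [8], [9]. We need the state-space form (8) because we can verify it for non-generic systems.

**Lemma 3.** *If $C$ has a certificate, then every monic real polynomial of degree $d$ equals $\det(sI-A-BKC)$ for some real $K$.*

*Proof:* For $H\in\mathbb R^{m\times p}$ and $E\in\mathbb R^{m\times m}$, put
$$\Phi(H,E)=\det\begin{pmatrix}sI-A&-B\\HC&E\end{pmatrix}\in\mathcal P_d.\tag{9}$$
The coefficient of $s^d$ is $\det E$. Suppose that $\Phi(H,E)=\varepsilon\chi$, with $\varepsilon\ne0$ and $\chi$ monic of degree $d$. Then $E$ is invertible, and $K=-E^{-1}H$ assigns $\chi$. By the submersion theorem, it suffices to find a zero of $\Phi$ at which the differential is onto $\mathcal P_d$.

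Let $\Sigma_0=(H_0,E_0)$ have rows
$$(h_j,\ -w_{j+1}B),\qquad j=0,\dots,m-1.\tag{10}$$
Write $W=W(C,h)$. For rows $c$ and $\eta$, define the linear map
$$\omega(c,\eta)=\det\begin{pmatrix}sI-A&-B\\W&0\\c&\eta\end{pmatrix}.$$
In (9) at $\Sigma_0$, subtract $w_{j+1}(sI-A,\,-B)$ from the $j$th of the last $m$ rows. That row becomes $(w_j-sw_{j+1},0)$. Since $w_0=w_m=0$, these $m$ rows are combinations of the $m-1$ rows of $(W,0)$. Hence $\Phi(\Sigma_0)=0$.

When row $j$ is deleted, the matrix of these combinations has determinant $(-s)^j$. Varying row $j$ in the direction $(c,\eta)$ therefore gives the derivative $\pm s^j\omega(c,\eta)$. The image of the differential is thus
$$\mathcal L=\operatorname{span}\{s^j\omega(c,\eta):\ 0\le j<m,\ c\in\mathcal R(C),\ \eta\in\mathbb R^{1\times m}\}.$$

Row operations give $s\,\omega(c,0)=\omega(cA,cB)$. By iteration,
$$s^j\omega(c,0)-\omega(cA^j,0)=\sum_{i=0}^{j-1}s^{j-1-i}\omega(0,cA^iB)\in\mathcal L,\qquad 0\le j\le m.\tag{11}$$
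Apply (11) with $c\in\mathcal R(C)$ and $j<m$. Since $O_m(A,C)$ has rank $d$, we get $\omega(c',0)\in\mathcal L$ for every real row $c'$. Applying (11) again gives $s^j\omega(c,0)\in\mathcal L$ for every real $c$ and every $j\le m$.

It remains to show that the polynomials $\omega(c,0)$ fill $\mathcal P_{d-m}$. They lie in this space because
$$\omega(c,0)=\det(sI-A)\det\left(\binom Wc(sI-A)^{-1}B\right).\tag{12}$$
We claim that, for zero-free $W$,
$$\omega(c,0)=0\ \Longrightarrow\ c\in\mathcal R(W).\tag{13}$$
If $\omega(c,0)=0$, there are rational rows $a(s),b(s)$ with $aB=0$ and $c=a(sI-A)+bW$. They are polynomial, since at a finite pole their leading Laurent coefficient would contradict (5). Suppose that $a\ne0$, with leading term $a_ks^k$. The coefficient of $s^{k+1}$ gives $a_k=-b_{k+1}W$. Then $b_{k+1}WB=0$, so $b_{k+1}=0$ and $a_k=0$, a contradiction. Hence $a=0$ and $c=b(0)W$, proving (13).

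The map $c\mapsto\omega(c,0)$ therefore has rank at least $d-m+1=\dim\mathcal P_{d-m}$. It follows that $\mathcal L=\mathcal P_d$. $\square$

### B. Zero-Free Matrices Generated by the Target Outputs

Call $\lambda\in\hat{\mathbb C}$ a *simple point* of $G$ if it is not a pole, the matrix $G-G(\lambda)$ vanishes nowhere else on $\hat{\mathbb C}$, and it vanishes only to first order at $\lambda$. Put
$$\mathcal X_s=\{x\in\mathbb C^d:(sI-A)x\in\operatorname{im}B\},\qquad \mathcal X_\infty=\operatorname{im}B.$$
For finite $s\notin\operatorname{eig}(A)$, we have $\mathcal X_s=\operatorname{im}\,(sI-A)^{-1}B$. By controllability, the upper block of (6) has full row rank, and its kernel is $\mathcal X_{\alpha/\beta}$. A single row $v$ is therefore zero-free if and only if $v\mathcal X_s\ne0$ for all $s\in\hat{\mathbb C}$.

**Lemma 4.** *The following hold, also for complex minimal triples.*

1. *A composite $G$ has no simple point. If $G$ is not composite, all but finitely many points are simple.*
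2. *Let $V=F(\lambda I-A)^{-1}$ for finite $\lambda\notin\operatorname{eig}(A)$, and $V=F$ for $\lambda=\infty$. Then $\lambda$ is simple if and only if $V\mathcal X_s\ne0$ for all $s\in\hat{\mathbb C}$.*
3. *Let $V\in\mathbb C^{k\times d}$ satisfy $V\mathcal X_s\ne0$ for all $s\in\hat{\mathbb C}$. Suppose that $k=1$ or that $V(sI-A)^{-1}B$ has normal rank at least two. Then $\theta V$ is zero-free for almost every row $\theta$. In particular, almost every row is zero-free.*

*Proof:* (1) If $G=\tilde G\circ\phi$, then $G-G(\lambda)$ vanishes at each solution of $\phi(s)=\phi(\lambda)$, to at least its multiplicity. Counted in this way there are $\deg\phi\ge2$ solutions.

If $G$ is not composite, its entries generate $\mathbb C(s)$ by Lemma 2(1). Hence $s=a(G(s))/b(G(s))$ for some polynomials $a,b$ in the entries. Take a finite $\lambda$ that is not a pole and has $b(G(\lambda))\ne0$. The identity shows that $G$ takes the value $G(\lambda)$ only at $\lambda$. Differentiating it gives $G'(\lambda)\ne0$.

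(2) If $s\in\operatorname{eig}(A)$, then $s$ is a pole of $G$. Also, $\mathcal X_s$ contains an eigenvector, so $V\mathcal X_s\ne0$ by observability. Such points impose no condition on either side. At the remaining points, the claim for finite $\lambda$ follows from
$$G(s)-G(\lambda)=(\lambda-s)V(sI-A)^{-1}B,\qquad VB=G(\lambda)-G(\infty).\tag{14}$$
For $\lambda=\infty$ it follows from $G(s)=V(sI-A)^{-1}B$ and $VB=\lim_{s\to\infty}sG(s)$.

(3) The case $k=1$ is immediate. Otherwise, for $s$ outside a finite set, the solutions of $\theta V\mathcal X_s=0$ form a space of dimension at most $k-2$. These pairs $(s,\theta)$ form a variety of dimension at most $k-1$. Each of the finitely many other $s$ excludes a proper subspace. So the excluded $\theta$ lie in a proper algebraic set. For the last assertion, take $V=I$. $\square$

The next lemma takes the place of genericity of the plant. Its first step adapts the single-channel reduction of Brasch and Pearson [16].

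**Lemma 5.** *If $G$ is not composite, there are $\lambda_i\in\mathbb C\setminus\operatorname{eig}(A)$ and $\theta_i\in\mathbb C^{1\times r}$ such that the rows*
$$v_i=\theta_iF(\lambda_iI-A)^{-1},\tag{15}$$
*for $i=1,\dots,m-1$, form a zero-free matrix.*

*Proof: Step 1: reduction to one output.* Suppose that $r\ge2$. We first show that $\operatorname{rk}(G(s)-G(\lambda))\ge2$ for some $s,\lambda$. Otherwise, letting $\lambda\to\infty$ shows that every value of $G$ has rank at most one. Two rank-one matrices whose difference has rank at most one share their column space or their row space. Compare $G(s)$ with one fixed nonzero value. One of the two alternatives holds for infinitely many $s$, and hence identically. As $r,m\ge2$, we obtain $yG\equiv0$ or $Gy\equiv0$ for a constant $y\ne0$. By minimality, $yF=0$ or $By=0$, which is impossible. So $G(s)-G(\lambda)$ has normal rank at least two for all but finitely many $\lambda$.

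For any $r\ge1$, Lemma 4 and (14) now give a finite $\lambda$ and a row $\theta$ such that $\theta F(\lambda I-A)^{-1}$ is zero-free. Fix this $\lambda$, put $A_0=A+BK_0F$ and $f=\theta F$, and consider two Zariski open conditions on $(K_0,\theta)$:

- $\lambda\notin\operatorname{eig}(A_0)$, and $f(\lambda I-A_0)^{-1}$ is zero-free;
- $(A_0,f)$ is observable.

The first can be met with $K_0=0$. For the second, take $K_0$ from Lemma 2(2), and choose $\theta$ so that $f$ annihilates no eigenvector of $A_0$. Hence both can be met together. Then $(A_0,B,f)$ is minimal, and $g(s)=f(sI-A_0)^{-1}B$ has the simple point $\lambda$ by Lemma 4(2). In particular, $g$ is not composite.

*Step 2: general position.* Write $g=b/a$ with $a=\det(sI-A_0)$. By minimality, $a$ and the $m$ entries of $b$ have no common zero. They are linearly independent, because $\deg b<\deg a$ and $gk\equiv0$ implies $Bk=0$. By Lemma 4(1), the map $s\mapsto(a(s):b(s))$ is generically injective. Its image is therefore an irreducible curve of degree $d$ in $\mathbb P^m$ that lies in no hyperplane.

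Apply Lemma 2(3) to a general hyperplane $y_0=(y_1,\dots,y_m)k$ that avoids the images of $\operatorname{eig}(A)\cup\operatorname{eig}(A_0)$. We obtain distinct finite $\lambda_1,\dots,\lambda_d$ with $g(\lambda_i)k=1$, such that any $m$ of the rows $(1,g(\lambda_i))$ are independent. Since $(1,g(\lambda_i))=g(\lambda_i)(k,I)$, any $m$ of the $g(\lambda_i)$ are independent too.

Put $v_i=f(\lambda_iI-A_0)^{-1}$ and $A_1=A_0+Bkf$. Then $v_iB=g(\lambda_i)$ and $v_iA_1=\lambda_iv_i$, so $v_1,\dots,v_d$ form a basis. They have the form (15), because
$$v_i(\lambda_iI-A)=v_iB(K_0+k\theta)F.$$

Let $W$ have rows $v_1,\dots,v_{m-1}$. Then $\operatorname{rk}(WB)=m-1$. Suppose that $y=\sum_iy_iv_i$ satisfies $yB=0$ and $y(sI-A)\in\mathcal R(W)$. Since $yB=0$,
$$y(sI-A)=y(sI-A_1)=\sum_iy_i(s-\lambda_i)v_i.$$
At most one $y_i$ with $i\ge m$ is therefore nonzero. Thus $yB=0$ is a relation among at most $m$ of the rows $v_iB$, which forces $y=0$. This proves (5). $\square$

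### C. The Number of Augmented Outputs

**Theorem 1** (Reduced Augmentation). *Let Assumption 1 hold, and put*
$$q_0=\begin{cases}2,&\text{if $\delta<m$ and $G$ is composite},\\ \lfloor\delta/m\rfloor+1,&\text{otherwise}.\end{cases}$$
*For almost every $R\in\mathbb R^{q_0\times d}$, the matrix $\binom FR$ has a certificate. Such an $R$ is assigning, and so $q^\star\le q_0$.*

*Proof:* The rows of the form (15) span $\mathbb C^{1\times d}$, since a vector annihilated by all of them is unobservable. They satisfy $v_iA=\lambda_iv_i-\theta_iF$. If $c=\sum_{i\in I}v_i$, it follows that
$$cA^j\equiv\sum_{i\in I}\lambda_i^jv_i\pmod{\mathcal R(O_m(A,F))},\qquad0\le j<m.$$
When $|I|\le m$ and the $\lambda_i$ are distinct, inverting a Vandermonde matrix gives
$$v_i\in\mathcal R\Big(O_m\big(A,\tbinom Fc\big)\Big)\qquad\forall i\in I.\tag{16}$$

*Step 1: one certificate when $G$ is not composite.* Here $mq_0-1\ge\delta$. Consider $mq_0-1$ rows of the form (15), subject to three conditions:

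- the $\lambda_i$ are distinct and lie outside $\operatorname{eig}(A)$;
- the $v_i$ and the rows of $O_m(A,F)$ together have rank $d$;
- $v_1,\dots,v_{m-1}$ form a zero-free matrix.

Each condition defines a nonempty Zariski open set of parameters, the third by Lemma 5. Choose real parameters that satisfy all three.

Split the indices into $I_1=\{1,\dots,m-1\}$ and sets $I_2,\dots,I_{q_0}$ of size $m$. Let $R$ have rows $R_j=\sum_{i\in I_j}v_i$, and put $C=\binom FR$. By (16), $\operatorname{rk}O_m(A,C)=d$.

Let $\pi(s)=\prod_{i\in I_1}(s-\lambda_i)$ and $\pi_i(s)=\pi(s)/(s-\lambda_i)$. Then
$$\pi(s)R_1+\sum_{i\in I_1}\pi_i(s)\theta_iF=\Big(\sum_{i\in I_1}\pi_i(s)v_i\Big)(sI-A).$$
The left side has the form $\sum_{j<m}s^jh_jC$. Comparison with (7) gives $hO_m(A,C)=0$. The $\pi_i$ form a basis of $\mathcal P_{m-2}$, so the rows of $W(C,h)$ form a basis of the span of $v_1,\dots,v_{m-1}$. Hence $h$ is a certificate.

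*Step 2: one certificate when $G$ is composite.* By (16), some row $c$ satisfies
$$\operatorname{rk}O_m\big(A,\tbinom Fc\big)=\min\{d,\ d-\delta+m\}.$$
This is the largest possible rank, so almost every real $c$ attains it. By Lemma 4(3) we may also take $c$ zero-free. By Lemma 4(2), the transfer matrix of $\big(A,B,\binom Fc\big)$ then has the simple point $\infty$, so it is not composite. In particular, $c\notin\mathcal R(F)$.

Apply Step 1 to this triple, for which $\delta$ is replaced by $\delta'=\max\{\delta-m,0\}$. Including $c$, the number of added rows is $2+\lfloor\delta'/m\rfloor=q_0$.

*Step 3: almost every $R$.* Write $C=\binom FR$ and $O=O_m(A,C)$. Where $\det(O^\top O)\ne0$, put
$$h=y\big(I-O(O^\top O)^{-1}O^\top\big),\tag{17}$$
with $y$ a free real row. Then the first two conditions in (8) hold. Take a polynomial $\Delta$ that vanishes on all matrices that are not zero-free, but not at the matrix $W(C,h)$ constructed above. Under (17), $\Delta(W(C,h))$ is a rational function of $(R,y)$. It is defined and nonzero at the constructed $R$, with $y$ equal to its certificate.

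Hence (17) is a certificate for almost every $(R,y)$. Keeping $y$ fixed at that value shows that almost every $R$ admits a certificate. Lemma 3 completes the proof. $\square$

**Corollary 1.** *Under Assumption 1, $q^\star\le\max\{2,\lfloor(d-r+1)/m\rfloor\}$.*

*Proof:* If $\delta=0$, then $q_0\le2$. If $\delta>0$, the ranks of $O_1(A,F),\dots,O_m(A,F)$ increase strictly, so $\delta+m\le d-r+1$. $\square$

When no outputs are prescribed, we obtain a form of Wang's theorem in which only the output matrix has to be generic.

**Corollary 2.** *Let $(A,B)$ be any real controllable pair of order $n$ with $\operatorname{rk}B=m\ge2$. Let $\mu$ be the largest geometric multiplicity of an eigenvalue of $A$. If $mp>n$ and $p>\mu$, then almost every $C\in\mathbb R^{p\times n}$ allows arbitrary pole assignment by real static output feedback.*

*Proof:* Put $r=\min\{p-1,n\}\ge\mu$. Take an observable pair of order $n$ with $r$ outputs whose indices differ by at most one. The invariant polynomials of $A$ satisfy the inequalities in Lemma 2(4) for these indices. Output injection and similarity preserve observability indices. Hence some $F$ of full row rank $r$ has $\operatorname{rk}O_m(A,F)=\min\{n,mr\}$, with $(A,F)$ observable.

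These conditions are Zariski open, so we may also take the first row of $F$ zero-free. Then $G$ is not composite by Lemma 4, and $\delta<m$. Thus $q_0=1$. After appending zero rows if necessary, some $C$ with $p$ rows has a certificate. Step 3 above applies unchanged when all entries of $C$ vary. $\square$

**Remark 1.** The conditions $mp\ge n$ and $p\ge\mu$ are necessary, the second for observability. Corollary 2 therefore determines the least number of sensors for static pole assignment to within one, for every controllable pair with $m\ge2$.

## IV. Sharpness of the Bound

**Theorem 2** (Lower Bounds).

1. *Under Assumption 1, if all $\nu_i\ge m$, then $q^\star\ge\lceil\delta/m\rceil$.*
2. *For every $m\ge2$ and all positive integers $\nu_1,\dots,\nu_r$ with sum $d\ge m$, some system with these invariants satisfies Assumption 1 and has $q^\star\ge\lceil\delta/m\rceil$.*

*In both cases, $q^\star=\lceil\delta/m\rceil$ if $\delta>m$ and $m\nmid\delta$.*

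*Proof:* (1) Here $\delta=d-mr$, and the claim is (4).

(2) Order the indices increasingly, and put $i_1=1$ and $i_{k+1}=i_k+\nu_k$. Let $e_iA=e_{i+1}$, with $e_{d+1}=0$. Let $B=\binom0{I_m}$, and let $F$ have rows $e_{i_1},\dots,e_{i_r}$. This system is minimal and has the prescribed indices. We may assume $\delta>0$. Then $\nu_r>m$, and so $i_r\le d-m$.

Let $R$ have $q$ rows, and put $C=\binom FR$. For any $K$, write
$$\chi_K=\det(sI-A-BKC),\qquad Y=\operatorname{adj}(sI-A-BKC)B.$$
The partial derivatives of $\chi_K$ with respect to $K$ are the entries of $-CY$. The first $d-m$ rows of $(sI-A-BKC)Y=\chi_KB$ give
$$e_iY=s^{i-1}e_1Y,\qquad i\le d-m+1.$$
Since $\deg Y\le d-1$, it follows that $\deg e_1Y\le m-1$. The entries of $FY$ thus lie in the span of the monomials $s^{i_k-1+j}$, with $1\le k\le r$ and $0\le j<m$. This span has dimension $\sum_k\min\{\nu_k,m\}=d-\delta$.

The Jacobian of $K\mapsto\chi_K$ therefore has rank at most $d-\delta+mq$ everywhere. If $mq<\delta$, the image has measure zero by Sard's theorem.

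The last assertion follows from Theorem 1. $\square$

**Corollary 3** (Single Target Output). *Let Assumption 1 hold with $r=1$. If $m\nmid d$, then $q^\star=\lfloor d/m\rfloor$. Otherwise, $q^\star\in\{d/m-1,\ d/m\}$.*

*Proof:* Here $\nu_1=d\ge m$ and $\delta=d-m$. As in Lemma 5, the map $s\mapsto(1:G(s))$ is given by $m+1$ independent polynomials without a common zero, of maximum degree $d$. If $G=\tilde G\circ\phi$, the corresponding polynomials for $\tilde G$ are also independent, so their maximum degree is at least $m$. Hence $d\ge m\deg\phi$, and a composite $G$ has $\delta\ge m$.

The exception in Theorem 1 thus cannot occur, and $q_0=\lfloor d/m\rfloor$. Theorem 2(1) gives $q^\star\ge\lceil d/m\rceil-1$. $\square$

**Remark 2.** Take the system of Theorem 2(2) with $m=5$, $r=22$ and indices $1,\dots,1,79$. Then $d=100$ and $\delta=74$. The design in [3] adds $78$ rows, and Kimura's condition requires $74$. Since $mr>d$, a generic system of this size needs none. This system needs exactly $15$.

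The next result accounts for the difference between $q_0$ and $\lceil\delta/m\rceil$. Its first part uses the quadratic obstruction that underlies the example of Willems and Hesselink [10].

**Theorem 3** (Necessity of the Corrections).

1. *Under Assumption 1, let $r=1$, $m=2$ and $d=4$, and let $F$ be zero-free. Then $G$ is not composite, and $q^\star=2=\delta/m+1$.*
2. *The system $z(t+3)=u(t)$ with $z,u\in\mathbb R^3$ has $\delta=0$ and $q^\star=2$.*

*Proof:* Theorem 1 gives $q^\star\le2$ in both cases. It suffices to show that no single row $R$ is assigning.

(1) By Lemma 4, such systems exist and $G$ is not composite. If $R\in\mathcal R(F)$, then $R$ is not assigning, by (4). Otherwise, expanding a $2\times2$ determinant gives
$$\det\big(sI-A-BK\tbinom FR\big)=\det(sI-A)+L(K,\det K),$$
where $L:\mathbb R^{2\times2}\times\mathbb R\to\mathcal P_3$ is linear. By (12) and (13) with $W=F$, we have $L(0,1)=\omega(R,0)\ne0$.

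Suppose that $R$ is assigning. Then $L$ is onto, and its kernel is spanned by a pair $(Z,\zeta)$ with $Z\ne0$. Moreover, for every $(M,c)$ the equation $\det(M+\tau Z)=c+\tau\zeta$ has a real solution $\tau$. Choose $M$ with $\operatorname{tr}(\operatorname{adj}(Z)M)=\zeta$. The equation becomes $\tau^2\det Z=c-\det M$, which has no real solution for a suitable $c$.

(2) Take the state $(z(t),z(t+1),z(t+2))$, so that $d=9$, $m=r=3$ and $\delta=0$. Write $R=(c_0,c_1,c_2)$, $K=(K_1,b)$ and $M=K_1+bc_0$. The closed-loop polynomial is
$$\det\big(s^3I-M-b(sc_1+s^2c_2)\big)=p_0(s^3)-s\,p_1(s^3)-s^2p_2(s^3),$$
where $p_0(y)=\det(yI-M)$ and $p_j(y)=c_j\operatorname{adj}(yI-M)b$ for $j=1,2$.

To assign $s^9-s$, we need $c_1(yI-M)^{-1}b=y^{-3}$ and $p_2=0$. The first equation makes $(M,b)$ controllable, and the second then forces $c_2=0$. With $c_2=0$, the polynomial $s^9-s^2$ cannot be assigned. $\square$

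**Remark 3.** The smaller value in Corollary 3 also occurs. Take the system of Theorem 2(2) with $r=1$ and $m\mid d$. Feeding back the rows $e_1,e_{m+1},\dots,e_{d-m+1}$ gives $\chi_K=s^d-\sum_{j,k}K_{jk}s^{km-j}$, so $q^\star=d/m-1$.

## V. Data-Driven Design

Consider noise-free input, state and target data of (1) at times $0,\dots,T$. Let $U_p,X_p,Z_p$ collect the samples at times $0,\dots,T-1$, and let $X_f$ collect the states at times $1,\dots,T$. Let $U_H,Z_H$ be the Hankel matrices with $t$ block rows and $T-t+1$ columns that start at time $0$, and let $X_H=(x(0),\dots,x(T-t))$. We adopt the data assumption of the augmented design in [3].

**Assumption 2.** The matrix $\binom{U_H}{X_H}$ has full row rank for some $t\ge\max_i\nu_i$.

With $\Gamma=I-U_H^-U_H$, it is shown in [3, Section IV] that
$$O_t(A,F)=Z_H\Gamma(X_H\Gamma)^-,$$
and that $\binom{U_p}{X_p}$ has full row rank. A row basis of $O_t(A,F)$ gives $S$, and (3) then gives
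$$(\bar B,\ \bar A)=SX_f\binom{U_p}{SX_p}^{-},\qquad \bar F=Z_p(SX_p)^-.\tag{18}$$
The design proceeds as follows, with $\Phi$ formed from the target subsystem.

1. Compute $S$, (18), $m$ and $\delta$. Keep $m$ inputs whose columns in $\bar B$ are independent, and set the others to zero. Put $q=\lfloor\delta/m\rfloor+1$.
2. Draw $\bar R\in\mathbb R^{q\times d}$ and $y$ with independent standard Gaussian entries. Form $h$ by (17), $\Sigma_0$ by (10), and the Jacobian $J$ of $\Phi$ at $\Sigma_0$. If $\operatorname{rk}J<d+1$, repeat this step once with $q=2$.
3. For a desired monic real $\chi$ of degree $d$ and a small $\varepsilon>0$, iterate $\Sigma_{k+1}=\Sigma_k+J^-\big(\varepsilon\chi-\Phi(\Sigma_k)\big)$.
4. From the limit $(H,E)$, set $K=-E^{-1}H$, $R=\bar RS$ and $u=K\binom FRx$.

**Theorem 4** (Data-Driven Design). *Under Assumptions 1 and 2, with probability one, step 2 ends with $q\le q_0$ and $\operatorname{rk}J=d+1$. In that event, for every $\chi$ and all sufficiently small $\varepsilon>0$, the iteration converges and the controller gives (3) the characteristic polynomial $\chi$.*

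*Proof:* Since $mq\ge\delta$, (16) shows that the matrix $O$ in (17) has rank $d$ almost surely. So step 2 is well defined. The identity $\Phi(\Sigma_0)=0$ holds because its proof used only $hO=0$. When $q=q_0$, Step 3 of the proof of Theorem 1 shows that $h$ is almost surely a certificate. Then $J$ is onto by the proof of Lemma 3. The first trial has $q=q_0$ unless $q=1$ and $q_0=2$, in which case the repeated trial does.

Write $\Sigma_k=\Sigma_0+J^-\rho_k$, with $\rho_k\in\mathcal P_d$. The iteration applies the map
$$\rho\mapsto\rho+\varepsilon\chi-\Phi(\Sigma_0+J^-\rho).$$
Its derivative is independent of $\varepsilon$ and vanishes at $\rho=0$, where its value is $\varepsilon\chi$. For small $\varepsilon$ it is therefore a contraction of a closed ball about $0$. The fixed point gives $\Phi(H,E)=\varepsilon\chi$, and $K$ assigns $\chi$ as in Lemma 3. $\square$

**Remark 4.** The saving is in the signals measured during operation. The historical data still include the state. We give no bound on the size of $K$, which can be large because $E_0$ is singular.

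## VI. Numerical Examples

*Case 1: The augmented example of [3].* There $r=1$ and $d=m=2$, and the row $FA$ is added. With $S=\binom F{FA}$, the target subsystem is
$$\bar A=\begin{pmatrix}0&1\\-0.5&1.5\end{pmatrix},\qquad\bar B=\begin{pmatrix}2&3\\2&2.5\end{pmatrix},\qquad\bar F=(1,0).$$
Corollary 3 gives $q^\star\in\{0,1\}$. Since $\bar B$ is invertible and $(\bar A,\bar F)$ is observable, $q^\star=0$. For instance, $u=(-1.5,\,0.5)^\top z$ places both poles at zero. The added row closes the dynamics but need not be measured.

*Case 2: A chain of five accumulators.* Let $A=I+D$, where $e_iD=e_{i+1}$ and $e_6=0$. Let $B=(e_2^\top,e_4^\top,e_5^\top)$ and $F=e_1$. Then $d=5$, $m=3$ and $\delta=2$. The design in [3] adds four rows, and Kimura's condition requires two. Corollary 3 gives $q^\star=1$.

Take $R=e_3+e_4$. Then $O_3\big(A,\binom FR\big)$ has rank five, and $R-RD+(R-F)D^2=0$. Up to row operations, this relation gives
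$$W=\begin{pmatrix}0&-1&-1&0&1\\-1&0&1&1&0\end{pmatrix},$$
for which $\operatorname{rk}(WB)=2$. If $aB=0$, then $a=a_1e_1+a_3e_3$. Coordinates $5,2,1,4$ of $a(sI-A)+bW=0$ successively give $b_1=a_1=b_2=a_3=0$. Thus (8) holds and $R$ is assigning.

With $\sigma=s-1$, the closed-loop polynomial is
$$(\sigma^2-K_{11})\big(\sigma^3-(\sigma+1)(K_{22}\sigma+K_{32})\big)-(K_{21}\sigma+K_{31})\big(1+K_{12}(\sigma+1)\big).$$
The gain
$$K=\frac1{16}\begin{pmatrix}-20&0\\95&-80\\59&-60\end{pmatrix}$$
makes it $(\sigma+1)^5=s^5$. Hence $z(t)=0$ for all $t\ge5$, from every initial state.

## VII. Conclusion

Closing the dynamics of $r$ target outputs takes $d-r$ further functionals. For a controllable target subsystem with $m\ge2$ independent inputs, assigning its poles takes at most $\lfloor\delta/m\rfloor+1$, or two when $\delta<m$ and the transfer matrix is composite. Almost every choice of that many functionals works. When $\delta>m$ and $m\nmid\delta$, the count is the exact worst case for each list of observability indices, and it is the exact minimum for every system whose indices are all at least $m$.

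We have not determined $q^\star$ for every individual system. The cases in which $m$ divides $\delta$, some index is below $m$, or the composite exception applies remain open, as does the effect of noisy data.
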